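# WHEN MANY RANGES TIE: EXACT BUDGETS FOR SELECTION UNDER INTERVAL-VALUED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a large language model (LLM) scores candidates with numerical ranges, a natural target is the candidate with the smallest expected radius among those with the largest expected midpoint. A budget linear in the number $K$ of candidates is known to suffice when the number of midpoint ties is fixed. We remove this restriction and determine the optimal budget. Our procedure, **A**udited **L**exicographic **E**limination (ALE), has a finite-sample error bound for any number of ties and any number $d$ of ordered objectives. It attains the large-scale minimax budget, including the leading constant. We prove that not knowing the gaps costs a factor of exactly $d$ in the error exponent. For intervals with a known bound $\rho$ on the fraction of ties, the factor is exactly $2-\rho$. Finally, a policy that detects midpoint gaps at the optimal scale must err with probability $e^{-O(K)}$ on tied Gaussian instances, however large its budget. ALE matches this floor up to the constant in the exponent.

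## 1 INTRODUCTION

Screening a large pool of designs with an LLM requires repeated queries, and the answers are often ranges. Anonymous (2027) formulates this as a fixed-budget ranking and selection (R&S) problem: maximize the expected midpoint, and break ties by the smallest expected radius. That paper proves that two greedy procedures, F-IRIS and A-IRIS, reach any prescribed probability of correct selection (PCS) with a budget linear in $K$.

Those theorems require the number $K_1$ of midpoint-optimal alternatives to stay fixed. Their budget coefficient grows at least like $\log K_1$, and the cost of comparing radii is charged to all $K$ alternatives. They also do not say what the best coefficient is, or whether it can be reached without knowing the gaps.

The difficulty is that samples cannot certify an exact tie. A small tolerance excludes the target too often, while a large one admits inferior alternatives with attractive radii. In addition, an efficient procedure must concentrate its radius budget on a tied set whose size it does not know.

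ALE never decides whether a particular alternative is tied. It asks whether *nearly all survivors* are tied, and uses the answer only to choose the objective on which to eliminate next. This collective decision is much more reliable than an individual one. It makes the target's own large deviations the dominant source of error, and these are what the lower bounds measure.

The paper makes three contributions.

- We prove a finite-sample bound that allows any number of ties and gaps that shrink with $K$ (Theorem 1). With merely uniformly integrable radii, ALE is sample optimal and consistent without knowing the gaps, the noise level or $K_1$ (Theorem 2). In the setting of IRIS, its leading budget coefficient is optimal, and smaller by a factor of at least eight than the one proved there.
- We determine the large-scale minimax budget for $d$ ordered objectives (Theorem 3) and the exact price of unknown gaps (Theorem 4).
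- We show that ties force an error floor, so the one budget-independent term in our bound cannot be removed (Theorem 5).

## 2 RELATED WORK

**Best-arm identification and ranking and selection.** Linear budgets for scalar selection are achieved by median elimination, knockout tournaments and greedy rules (Even-Dar et al., 2006; Hong et al., 2022; Li et al., 2025). Hassidim et al. (2020) obtain the sharp constant for approximate scalar selection, with a lower bound for elimination algorithms. Without ties, our constant reduces to theirs. ALE builds on successive rejects (Audibert et al., 2010) and uses a power-law schedule of the kind studied by Shahrampour et al. (2017). The idea of controlling the *number* of misestimated alternatives comes from median elimination and is also central in Hassidim et al. (2020).

**Interval-valued and lexicographic selection.** The closest work is Anonymous (2027), whose model and definitions we adopt. Xue et al. (2026a) give fixed-confidence lexicographic elimination algorithms. These require either the sizes of the tied sets or a bound on the trade-off between objectives, and their bounds contain a factor $\log K$. Xue et al. (2026b) attain the fixed-confidence characteristic time when the answer is stable under small perturbations. Exact ties violate this condition unless the model class is restricted. Faizal & Nair (2022) adapt successive rejects to a constraint with a known threshold. In our problem the threshold is unknown and the target lies exactly on it.

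**The price of adaptation.** Carpentier & Locatelli (2016) show that unknown heterogeneous gaps cost a factor of order $\log K$ in scalar fixed-budget identification. Our lower bound for unknown gaps follows their strategy of perturbing one base instance at several scales. Here the scales belong to different objectives, and the price can be computed exactly.

## 3 PROBLEM FORMULATION

There are $K\ge2$ alternatives and $d\ge2$ objectives. A query to alternative $k$ returns a vector $Y_k=(Y_k^1,\dots,Y_k^d)$. An interval with midpoint $X_k^m$ and radius $X_k^r\ge0$ corresponds to $d=2$ and $Y_k=(X_k^m,-X_k^r)$. Write $\mu_k^j:=\mathbb E Y_k^j$ and

$$G_0:=\{1,\dots,K\},\qquad G_j:=\arg\max_{k\in G_{j-1}}\mu_k^j,\qquad K_j:=|G_j|.$$

Only the means that appear in this definition are assumed to exist.

**Assumption 1 (Unique target and positive gaps).** $G_d=\{k^*\}$. With $\mu_*^j:=\mu_{k^*}^j$, there are $\gamma_j>0$ such that $\mu_k^j\le\mu_*^j-\gamma_j$ for all $k\in G_{j-1}\setminus G_j$.

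The sizes $K_j$ are unrestricted, and the gaps may depend on $K$. If $G_j=G_{j-1}$, any $\gamma_j>0$ is admissible.

**Assumption 2 (Sampling paths).** Queries are independent, and queries to the same alternative are identically distributed.

The coordinates of a single response may be dependent.

**Assumption 3 (Observation distributions).** For $j<d$ and $k\in G_{j-1}$,

$$\mathbb E\exp\{u(Y_k^j-\mu_k^j)\}\le\exp(u^2\sigma_j^2/2),\qquad u\in\mathbb R.$$

For intervals, this concerns only the midpoints. Assumptions 1–3 hold throughout. We call an instance *light-tailed* if the inequality also holds for $j=d$, and we put $I_j:=\gamma_j^2/(2\sigma_j^2)$.

A policy makes at most $B$ adaptive queries and returns $\widehat k$. We write $\mathrm{PCS}_K:=\Pr(\widehat k=k^*)$.

**Definition 1 (Sample optimality and consistency).** Let $B=\lfloor cK\rfloor$. A policy is *sample optimal* on a sequence of instances if $\liminf_{K}\mathrm{PCS}_K>0$ for some $c$. It is *consistent* if this lower limit can be brought arbitrarily close to one by the choice of $c$.

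## 4 AUDITED LEXICOGRAPHIC ELIMINATION

ALE makes one elimination pass per objective. Pass $i$ finds a member of $G_i$ and uses it to compute an estimate $\widehat\mu_i$ of $\mu_*^i$. At each step it checks the earlier objectives in order. If a noticeable fraction of the survivors falls short of $\widehat\mu_j$, it removes the worst survivor on objective $j$. If all checks pass, it removes the worst survivor on objective $i$. The budget share of objective $i$ is released the first time all checks pass, and the survivors at that moment are saved as a set $S_i$ of size $M_i$.

The inputs are a slack $\eta\in(0,1/8]$, tolerances $\epsilon_1,\dots,\epsilon_{d-1}>0$, and shares $\lambda_1>0$ and $\lambda_2,\dots,\lambda_d\ge0$ that sum to one. Define

$$\kappa:=7^{1-d}\eta,\qquad \kappa_j:=7^{j-1}\kappa,\qquad C:=\frac{240}{(\kappa\eta)^2},\qquad u_M(m):=\frac{\kappa B}{3M^{1/3}m^{2/3}}.$$

With $m$ survivors, objective $j$ is evaluated at sample size

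$$n_j(m):=\lceil b_j+u_{M_j}(m)\rceil,\qquad b_j:=(1-2\eta)\sum_{l\le j}\frac{\lambda_lB}{M_l}.$$

Each alternative has one sampling path, shared by all passes. We write $\bar Y_k^j(n)$ for the mean of its first $n$ entries. Queries called *fresh* are kept separate from these paths.

A shortfall is measured against a tolerance $\tau_j$, which starts at the coarse value $K^{1/6}\epsilon_j$. The coarse value prevents false alarms when few survivors remain, but it can hide a small gap. ALE resolves this with a single audit, performed when the coarse and fine tolerances first disagree on many survivors.

**Algorithm 1: Audited Lexicographic Elimination (ALE)**

**Input:** $K,B,\eta,(\lambda_j),(\epsilon_j)$. **Output:** the selected alternative.

Set $S_0=G_0$ and $\tau_j=K^{1/6}\epsilon_j$ for $j<d$. For each pass $i=1,\dots,d$:

1. Set $S\leftarrow S_{i-1}$.
2. While $m:=|S|\ge2$, visit levels $j=1,\dots,i$ in order until one alternative is removed:
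   - If $j=i$ and $S_i$ is undefined, set $S_i\leftarrow S$ and $M_i\leftarrow m$.
   - Extend the paths in $S$ as needed, and set $y_k\leftarrow\bar Y_k^j(n_j(m))$ for $k\in S$.
   - If $j<i$, form $W=\{k\in S:\epsilon_j<\widehat\mu_j-y_k\le K^{1/6}\epsilon_j\}$. Call Audit$(j,W)$ if $|W|\ge4\kappa_jm$ and objective $j$ has never been audited. Then form $V=\{k\in S:\widehat\mu_j-y_k>\tau_j\}$.
   - If $j=i$ or $|V|\ge\kappa_jm$, remove from $S$ an alternative with the smallest $y_k$.
3. Let $p_i$ be the last survivor. If $i=d$ or $S_i$ is undefined, return $p_i$.
4. Let $\widehat\mu_i$ be the average of coordinate $i$ over $\lceil\kappa B\rceil$ fresh queries to $p_i$.

**Audit$(j,W)$.** For each $k\in W$, average coordinate $j$ over $\lceil\kappa B/|W|\rceil$ fresh queries. If more than half of these averages are below $\widehat\mu_j-\epsilon_j$, set $\tau_j\leftarrow\epsilon_j$.

The guarantees involve the sample sizes that would be available if the sets $G_j$ were revealed one at a time:

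$$N_j:=\sum_{l\le j}\frac{\lambda_lB}{K_{l-1}}.$$

For intervals, $N_1=\lambda_1B/K$ and $N_2=N_1+\lambda_2B/K_1$.

**Theorem 1 (Finite-sample error of ALE).** *Let $d=2$ and $\epsilon_1^2=480\sigma_1^2K/(\kappa^2B)$. On every light-tailed instance with $B\ge\max\{K/\kappa,\ CK/I_1,\ CK_1/I_2\}$, ALE makes at most $B$ queries and*

$$1-\mathrm{PCS}_K\le e^{-(1-5\eta)N_1I_1}+e^{-(1-5\eta)N_2I_2}+3e^{-K}+e^{-BI_1/(CK^{2/3})}+e^{-BI_2/(CK_1^{1/3})}.\tag{1}$$

This version uses $\sigma_1$, as A-IRIS does, but neither the gaps nor $K_1$. The fourth term is at most the first when $K\ge C^3$, and the fifth is at most the second when $K_1\ge C^{3/2}$. For all $K$ and $K_1$, equal shares and $\eta=1/8$ give error at most $\alpha+3e^{-K}$ with a budget of order

$$K+\Big(\frac{K}{I_1}+\frac{K_1}{I_2}\Big)\log\frac2\alpha .$$

A linear budget therefore accommodates radius gaps as small as order $\sqrt{K_1/K}$.

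**Theorem 2 (Sample optimality and consistency with arbitrary ties).** *Consider a sequence of interval instances with $\gamma_1,\gamma_2,\sigma_1$ fixed and $K_1$ arbitrary. Suppose the radii of the midpoint-optimal alternatives, over all $K$, are uniformly integrable. Run ALE with $B=\lfloor cK\rfloor$ and $\epsilon_1=(K/B)^{1/4}$. Then*

$$\lim_{c\to\infty}\ \inf_{K\ge2}\mathrm{PCS}_K=1.$$

*If also $K_1=o(K)$ and $\lambda_2>0$, then for all $c\ge c_0(\eta,\gamma_1,\sigma_1)$,*

$$\limsup_{K\to\infty}\,(1-\mathrm{PCS}_K)\le e^{-(1-5\eta)\lambda_1cI_1}.\tag{2}$$

Both parts apply to every sequence covered by Anonymous (2027), because a finite family of integrable laws is uniformly integrable. Taking $\eta$ and $\lambda_2$ small, (2) reaches error $\alpha$ with $c=(1+o(1))I_1^{-1}\log(1/\alpha)$ as $\alpha\to0$. Theorem 3 shows that this is minimax optimal.

For comparison, the consistency theorem for F-IRIS requires $c\ge16I_1^{-1}\log(6K_1/\alpha)$. The one for A-IRIS requires $c\ge\max\{8\beta/I_1,\ 6K_1e^{-\beta}/\alpha\}$, which is at least $(8-o(1))I_1^{-1}\log(K_1/\alpha)$ for every choice of its parameter $\beta$. Appendix A proves Theorems 1 and 2 from a bound that holds for every $d$.

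## 5 OPTIMALITY OF ALE

Fix the noise levels $\sigma_j$. For integers $K=L_0\ge L_1\ge\dots\ge L_{d-1}\ge1$, let $\mathcal I(L,\gamma)$ be the class of light-tailed instances with gaps $\gamma$ and $K_j\le L_j$ for $j<d$. When $d=2$, the results below also hold if the class is restricted to nonnegative radii. Put

$$t_0:=0,\qquad t_j:=\max_{l\le j}\frac1{I_l},\qquad H:=\sum_{j=1}^dL_{j-1}(t_j-t_{j-1}).$$

Let $B^*(\alpha)$ be the smallest budget with which some policy, given $L$ and $\gamma$, has error at most $\alpha$ throughout the class.

**Theorem 3 (Minimax budget).** *Fix $d$. Along any sequence of classes and error levels with $\alpha\to0$, $I_1$ bounded and $H/t_d\to\infty$,*

$$B^*(\alpha)=(1+o(1))\,H\log(1/\alpha),$$

*and ALE attains this budget.*

The condition $H/t_d\to\infty$ holds if $K\to\infty$ with fixed gaps, or if $L_{d-1}\to\infty$ with arbitrary gaps. For intervals,

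$$H=\frac{2\sigma_1^2K}{\gamma_1^2}+L_1\Big(\frac{2\sigma_2^2}{\gamma_2^2}-\frac{2\sigma_1^2}{\gamma_1^2}\Big)_+ .$$

The optimal shares depend on the gaps. To measure the cost of not knowing them, fix $1=\rho_0\ge\rho_1\ge\dots\ge\rho_{d-1}>\rho_d=0$ and set $L_j=\lceil\rho_jK\rceil$ and $B=\lfloor cK\rfloor$. For a policy $\pi$ defined for all $K$ and $B$, let

$$\mathcal E_\pi(\rho,\gamma):=\liminf_{c\to\infty}\ \liminf_{K\to\infty}\ -\frac1c\log\sup_{\mathcal I(L,\gamma)}(1-\mathrm{PCS}_K).$$

Define also

$$h(\rho,\gamma):=\sum_{j=1}^d\rho_{j-1}(t_j-t_{j-1}),\qquad \Pi(\rho):=\sum_{j=1}^d\Big(1-\frac{\rho_j}{\rho_{j-1}}\Big).$$

**Theorem 4 (Price of unknown gaps).** *For all $\rho$ and $\gamma$, we have $\sup_\pi\mathcal E_\pi(\rho,\gamma)=1/h(\rho,\gamma)$. Moreover,*

$$\sup_\pi\inf_\gamma\ h(\rho,\gamma)\,\mathcal E_\pi(\rho,\gamma)=\frac1{\Pi(\rho)},\qquad \sup_\pi\inf_{\rho,\gamma}\ h(\rho,\gamma)\,\mathcal E_\pi(\rho,\gamma)=\frac1d .$$

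*ALE approaches all three suprema as $\eta\to0$, the last one with equal shares.*

For intervals, $\Pi(\rho)=2-\rho_1$. When nothing is known, an even split between midpoints and radii is optimal.

It remains to explain the term $3e^{-K}$ in (1), which does not decrease with the budget.

**Theorem 5 (Error floor under ties).** *Let $d=2$, and fix $K$, $B$ and $A>0$. Suppose a policy has $\mathrm{PCS}_K\ge1/2$ on every light-tailed instance with $K_1=1$ and $BI_1\ge AK$. Take any light-tailed instance with $K_1\ge2$ whose midpoints are Gaussian with variance $\sigma_1^2$ and independent of the radii. On this instance,*

$$1-\mathrm{PCS}_K\ge\tfrac14e^{-2AK}.$$

By (1), ALE satisfies the hypothesis with a constant $A$ whenever $B\ge K/\kappa$, since $\gamma_2$ can be taken arbitrarily large when $K_1=1$. The best possible floor at this resolution is thus $e^{-\Theta(K)}$. Appendix B proves Theorems 3–5.

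**Limitations.** The results are theoretical, and we report no experiments. The lower-order constants are large: $C=11760/\eta^4$ for intervals, and $C$ grows exponentially in $d$. We therefore do not claim that ALE outperforms IRIS at moderate budgets. We also do not determine the leading constant when $H/t_d$ stays bounded.

## A PROOFS FOR AUDITED LEXICOGRAPHIC ELIMINATION

We use the following maximal inequality and its mirror image. For i.i.d. $\sigma$-sub-Gaussian observations with mean $\mu$, and for $x,y>0$,

$$\Pr\big(\exists n\ge x:\ \bar Y(n)-\mu\ge y\big)\le e^{-xy^2/(2\sigma^2)}.\tag{3}$$

This is Ville's inequality for the supermartingale $\exp\{un(\bar Y(n)-\mu)-nu^2\sigma^2/2\}$ with $u=y/\sigma^2$.

**Lemma 1 (Budget).** *If $B\ge K/\kappa$, ALE makes at most $B$ queries on every run.*

*Proof.* The saved sets are nested, so $n_j(m)$ is nondecreasing in $j$ and nonincreasing in $m$. At the start of pass $i$, every path in $S_{i-1}$ has length at least $b_{i-1}$, where $b_0:=0$.

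Label each member of $S_{i-1}$ by the size $m$ at which this pass removes it, and give the survivor label 1. The pass needs its path up to length at most $n_i(m)$ if $S_i$ is defined and $m\le M_i$, and at most $n_{i-1}(m)$ otherwise. Since $\sum_{m\le M}u_M(m)\le\kappa B$, the pass adds at most $(1-2\eta)\lambda_iB+2\kappa B+K$ path observations.

Each objective uses at most $2\kappa B+2K$ fresh queries. The total is therefore at most

$$(1-2\eta)B+d(4\kappa B+3K)\le(1-2\eta+7d\kappa)B\le B,$$

because $7d\kappa=d\,7^{2-d}\eta\le2\eta$. □

**Lemma 2 (Counting deviations).** *Let $L\ge1$ be an integer and $f\ge L$. For each $m=1,\dots,2L$, let $D_m$ be a random subset of a fixed set of at most $L$ alternatives. Suppose $D_m$ contains each of them independently with probability at most*

$$2\exp\Big\{-\frac{10f}{\kappa L}\Big(\frac{2L}m\Big)^{2/3}\Big\}.$$

*Then $\Pr(\exists m\le2L:|D_m|\ge\kappa m)\le e^{-f/L^{1/3}}$.*

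*Proof.* Put $z=10f/(\kappa L)\ge10/\kappa$ and $x=(2L/m)^{2/3}\ge1$. Since $\log(e/\kappa)+\frac32\log x\le(\kappa^{-1}+\frac32)x\le zx/2$,

$$\frac{e\,\mathbb E|D_m|}{\kappa m}\le\frac e\kappa\,x^{3/2}e^{-zx}\le e^{-zx/2}.$$

The Chernoff bound $\Pr(|D_m|\ge s)\le(e\,\mathbb E|D_m|/s)^s$ and the inequality $xm\ge L^{2/3}$ give $\Pr(|D_m|\ge\kappa m)\le e^{-5f/L^{1/3}}$. Sum over $m$ and use $2L\le e^{2L^{2/3}}\le e^{2f/L^{1/3}}$. □

For the last objective, fix $a_d\in\mathbb R$ and $J>0$ such that

$$\Pr\big(\exists n\ge x:\ \bar Y_k^d(n)\ge a_d\big)\le e^{-Jx}\qquad\text{for all }x>0,\ k\in G_{d-1}\setminus G_d.\tag{4}$$

Let $\psi(x):=\Pr(\exists n\ge x:\bar Y_{k^*}^d(n)<a_d)$, and define

$$F_j:=\frac{\kappa^2B\epsilon_j^2}{480\sigma_j^2}\quad(j<d),\qquad F_d:=\frac{\kappa^2BJ}{60}.$$

Lemmas 3–5 assume

$$B\ge K/\kappa,\qquad F_j\ge K_{j-1}\ \ (j\le d),\qquad \epsilon_j\le\eta\gamma_j\ \ (j<d).\tag{5}$$

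For $j<d$, let $\tau_j^*:=K^{1/6}\epsilon_j$ if this is at most $\eta\gamma_j$, and $\tau_j^*:=\epsilon_j$ otherwise. Thus $\epsilon_j\le\tau_j^*\le\eta\gamma_j$. Put $\omega_j:=(\tau_j^*/\epsilon_j)^2$ and $a_j:=\mu_*^j-(1-\eta)\gamma_j$ for $j<d$, and $\omega_d:=1$. With $v_j(m):=u_{2K_{j-1}}(m)$, define for all $m\ge1$

$$D_m^j:=\{k\in G_{j-1}:\ |\bar Y_k^j(n)-\mu_k^j|>\tau_j^*/2\text{ for some }n\ge v_j(m)\}\quad(j<d),$$

$$D_m^d:=\{k\in G_{d-1}\setminus G_d:\ \bar Y_k^d(n)\ge a_d\text{ for some }n\ge v_d(m)\}.$$

These sets depend only on the infinite sampling paths, and they shrink as $m$ decreases. Let $\mathcal G$ be the event that the following four statements hold.

- **(G1)** $\bar Y_{k^*}^j(n)\ge a_j$ for all $j\le d$ and $n\ge(1-3\eta)N_j$.
- **(G2)** $|D_m^j|<\kappa m$ for all $j\le d$ and $m\le2K_{j-1}$.
- **(G3)** If $\widehat\mu_j$ is computed and $p_j\in G_j$, then $|\widehat\mu_j-\mu_*^j|\le\epsilon_j/2$.
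- **(G4)** In any call Audit$(j,W)$, fewer than $|W|/4$ members of $W\cap G_{j-1}$ have an audit average more than $\epsilon_j/2$ from their mean.

**Lemma 3 (Probability of the good event).**

$$\Pr(\mathcal G^c)\le\sum_{j<d}\Big(e^{-(1-5\eta)N_jI_j}+2e^{-F_j}\Big)+\psi\big((1-3\eta)N_d\big)+\sum_{j\le d}e^{-\omega_jF_j/K_{j-1}^{1/3}}.\tag{6}$$

*Proof.* For (G1), use (3), the inequality $(1-3\eta)(1-\eta)^2\ge1-5\eta$, and the definition of $\psi$.

For (G2), note that

$$v_j(m)=\frac{\kappa B}{6K_{j-1}}\Big(\frac{2K_{j-1}}m\Big)^{2/3}.$$

By (3) and (4), Lemma 2 applies with $L=K_{j-1}$ and $f=\omega_jF_j$.

For (G3) and (G4), condition on the history before the fresh queries. Statement (G3) fails for objective $j$ with probability at most $2e^{-60F_j/\kappa}\le e^{-F_j}$. Statement (G4) can fail only if $w:=|W|\le4K_{j-1}\le4F_j$. In that case, the averages for members of $W\cap G_{j-1}$ are inaccurate independently, each with probability at most $q:=2e^{-60F_j/(\kappa w)}<1$. A union bound over subsets bounds the failure probability by

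$$2^wq^{w/4}\le2^{5F_j}e^{-15F_j/\kappa}\le e^{-F_j}.$$

Each objective is audited at most once, so (6) follows. □

When the algorithm is at level $j$ with survivor set $S$ of size $m$, write

$$U_j:=(S\setminus G_{j-1})\cup D_m^1\cup\dots\cup D_m^j.$$

**Lemma 4 (Collective tie decisions).** *Suppose $\mathcal G$ holds and $p_l\in G_l$ for all $l<i$. Whenever a pass $i'\le i$ reaches level $j$:*

*(a) $|U_j|<\kappa_jm$, and $M_l\le K_{l-1}/(1-\eta)$ for all $l\le j$.*

*(b) Every $k\in S\setminus(U_j\cup G_j)$ has $y_k<a_j$. Every $k\in S$ with $k=k^*$ or $k\in G_j\setminus D_m^j$ has $y_k\ge a_j$.*

*(c) If $j<i'$ and an alternative $k$ is removed at this level, then $y_k<a_j$.*

*Proof.* We use induction along the execution. We also maintain that every audited objective has $\tau_j=\tau_j^*$, so that $\tau_j\ge\tau_j^*$ at all times. At level 1, (a) follows from (G2) and $M_1=K$. Suppose (a) holds at the current level $j$.

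*Statement (b).* By (a), $n_j(m)\ge v_j(m)$ and $n_j(m)\ge(1-3\eta)N_j$. Statement (b) now follows from (G1), the definition of $D_m^j$, and $\tau_j^*\le\eta\gamma_j$ when $j<d$.

For the rest of the proof let $j<i'$. By (G3), for $k\in S\setminus U_j$ the quantity $\widehat\mu_j-y_k$ is within $\tau_j^*$ of $\mu_*^j-\mu_k^j$. Since $\gamma_j>2\tau_j^*$,

$$k\in G_j\iff\widehat\mu_j-y_k\le\tau_j^*\qquad\text{for }k\in S\setminus U_j.\tag{7}$$

*The audit.* Suppose an audit is called. Then $|U_j|<|W|/4$. By (G4), more than half of $W$ lies outside $U_j$ and has accurate audit averages.

- If $\tau_j^*=K^{1/6}\epsilon_j$, these alternatives belong to $G_j$ by (7). Their averages are at least $\widehat\mu_j-\epsilon_j$, so the tolerance stays coarse.
- If $\tau_j^*=\epsilon_j$, they belong to $G_{j-1}\setminus G_j$. Their averages are at most $\widehat\mu_j-\gamma_j+\epsilon_j<\widehat\mu_j-\epsilon_j$, so the tolerance becomes fine.

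In both cases $\tau_j=\tau_j^*$ afterwards.

*Statement (c).* If $|V|\ge\kappa_jm$, then $V$ contains some $k\notin U_j$. By (7) and $\tau_j\ge\tau_j^*$, this $k$ is outside $G_j$. Hence $y_k<a_j$ by (b), and the same holds for the minimizer that is removed.

*Statement (a) at the next level.* Suppose instead that $|V|<\kappa_jm$. If $\tau_j=\tau_j^*$, then (7) gives $S\setminus G_j\subseteq U_j\cup V$. Otherwise $\tau_j^*=\epsilon_j$ and the objective is still unaudited. Then $|W|<4\kappa_jm$, and (7) gives $S\setminus G_j\subseteq U_j\cup V\cup W$. In either case,

$$|U_j\cup(S\setminus G_j)|<6\kappa_jm\le\eta m.$$

It follows that $m\le K_j/(1-\eta)\le2K_j$. This proves the bound on $M_{j+1}$ if it is being set now; otherwise that bound was proved when it was set. Finally, (G2) gives $|U_{j+1}|<(6\kappa_j+\kappa)m\le\kappa_{j+1}m$. □

**Lemma 5 (Correct selection).** *On $\mathcal G$, ALE returns $k^*$. Hence $1-\mathrm{PCS}_K$ is at most the right side of (6).*

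*Proof.* Assume inductively that $k^*\in S_{i-1}$ and $p_l\in G_l$ for $l<i$. During pass $i$, call a survivor *protected* if it is $k^*$ or belongs to $G_i\setminus(D_m^1\cup\dots\cup D_m^i)$. A protected survivor stays protected as $m$ decreases.

By Lemma 4(b) and (c), no protected alternative is removed at a level below $i$. Thus $k^*\in S_i$ if $S_i$ is defined, and the algorithm returns $k^*$ if it is not.

We next show $p_i\in G_i$. If no protected alternative is removed, then $p_i=k^*$. Otherwise consider the last such removal, which occurs at level $i$. The removed alternative has the smallest $y_k$, so Lemma 4(b) shows that all of $S$ has $y_k\ge a_i$. By the same statement, $S\setminus U_i\subseteq G_i$, so all members of $S\setminus U_i$ are protected. There are more than $(1-\eta)m>1$ of them. At least one remains after this removal and is never removed, so it is $p_i$.

This completes the induction, and $p_d\in G_d=\{k^*\}$. □

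On a light-tailed instance, (3) shows that (4) holds with $a_d=\mu_*^d-(1-\eta)\gamma_d$ and $J=\eta^2I_d$, and that $\psi(x)\le e^{-(1-\eta)^2I_dx}$. Then $F_d=4BI_d/C$, and under (5),

$$1-\mathrm{PCS}_K\le\sum_{j\le d}e^{-(1-5\eta)N_jI_j}+2\sum_{j<d}e^{-F_j}+\sum_{j\le d}e^{-\omega_jF_j/K_{j-1}^{1/3}}.\tag{8}$$

**Proof of Theorem 1.** The chosen tolerance gives $F_1=K$, and $\epsilon_1\le\eta\gamma_1$ is equivalent to $BI_1\ge CK$. Also $F_2\ge BI_2/C\ge K_1$, so (5) holds.

If $BI_1\ge CK^{4/3}$, then $\omega_1=K^{1/3}$, and the $j=1$ term of the last sum in (8) equals $e^{-K}$. Otherwise it equals $e^{-K^{2/3}}\le e^{-BI_1/(CK^{2/3})}$. Both cases give (1). Lemma 1 gives the budget. □

**Proof of Theorem 2.** Let $r_*$ be the target's mean radius. Let $\phi(b)$ be the supremum of $\mathbb E(X_k^r-b)_+$ over all $K$ and $k\in G_1$. Uniform integrability gives $\phi(b)\to0$ as $b\to\infty$. Choose $b>0$ with $\phi(b)\le\gamma_2/4$.

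For $k\in G_1\setminus G_2$, the variable $\min\{X_k^r,b\}$ lies in $[0,b]$ and has mean at least $r_*+3\gamma_2/4$. It is $(b/2)$-sub-Gaussian by Hoeffding's lemma, and it is at most $X_k^r$. Thus (3) gives (4) with

$$a_2=-(r_*+\gamma_2/2),\qquad J=\gamma_2^2/(8b^2).$$

The target's sample means form a reverse martingale. Doob's inequality and truncation at any $b'>0$ give

$$\psi(x)\le\frac2{\gamma_2}\,\mathbb E\big|\bar X_{k^*}^r(\lceil x\rceil)-r_*\big|\le\frac2{\gamma_2}\Big(\frac{b'}{\sqrt x}+2\phi(b')\Big).$$

Hence $\psi(x)\to0$ as $x\to\infty$, uniformly in $K$.

We have $F_1=\kappa^2\sqrt{BK}/(480\sigma_1^2)$. As $c\to\infty$, the quantities $F_1/K$, $F_2/K$, $N_1$ and $N_2$ diverge and $\epsilon_1\to0$, all uniformly in $K$. So (5) eventually holds, and every term in (6) tends to zero uniformly. This proves the first claim.

For the second, choose $c_0$ so that $c\ge c_0$ implies $B\ge K/\kappa$, $F_1\ge K$ and $\epsilon_1\le\eta\gamma_1$. If $K_1=o(K)$ and $\lambda_2>0$, then $N_2$ and $F_2/K_1$ diverge with $K$. Every term in (6) vanishes except $e^{-(1-5\eta)N_1I_1}$, and $N_1\to\lambda_1c$. □

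## B PROOFS FOR THE OPTIMALITY RESULTS

Let $T_k$ be the number of queries to alternative $k$. Suppose instances $\nu$ and $\nu'$ differ only at $k$. For any event $E$ determined by the run, Lemma 1 of Kaufmann et al. (2016) states that $\mathbb E_\nu[T_k]\,\mathrm{KL}(\nu_k\|\nu_k')$ is at least the binary relative entropy between $\Pr_\nu(E)$ and $\Pr_{\nu'}(E)$. In particular,

$$\mathbb E_\nu[T_k]\,\mathrm{KL}(\nu_k\|\nu'_k)\ge\Pr\nolimits_\nu(E)\log\frac1{\Pr_{\nu'}(E)}-\log2.\tag{9}$$

The constructions for Theorems 3 and 4 use independent Gaussian coordinates with variances $\sigma_j^2$. We write $\mathbf e_j$ for the $j$th unit vector. Nonnegative radii are treated at the end.

**Proof of Theorem 3.** Put $\ell=\log(1/\alpha)$.

*Lower bound.* Let $j(k):=1+|\{1\le l<d:k<L_l\}|$, and choose $i(k)\le j(k)$ with $1/I_{i(k)}=t_{j(k)}$. Exactly $L_l-1$ alternatives have $j(k)>l$, so

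$$\sum_kt_{j(k)}=H-t_d+t_1\in[H-t_d,\ H].$$

In the base instance $\nu$, give alternative $k$ the mean $-\gamma_{i(k)}\mathbf e_{i(k)}$. Obtain $\nu^{(k)}$ by changing this one mean to zero. In $\nu^{(k)}$ the target is $k$, and $G_l=\{k\}\cup\{k':i(k')>l\}$ has at most $L_l$ members for $l<d$. Thus $\nu^{(k)}\in\mathcal I(L,\gamma)$. The divergence per query is $1/t_{j(k)}$.

Consider a policy with error at most $\alpha$ on the class. Apply (9) to $E=\{\widehat k\ne k\}$ and sum over $k$, using $\sum_k\Pr_\nu(\widehat k=k)=1$:

$$B\ge\sum_kt_{j(k)}\big[(1-\Pr\nolimits_\nu(\widehat k=k))\,\ell-\log2\big]\ge(H-2t_d)\ell-H\log2.\tag{10}$$

The right side is $(1-o(1))H\ell$.

*Upper bound.* Fix $\eta$ and take

$$B=\Big\lceil\frac{H\ell}{1-6\eta}\Big\rceil,\qquad\lambda_j=\frac{L_{j-1}(t_j-t_{j-1})}H,\qquad\epsilon_j=\eta\gamma_j.$$

Then $N_j\ge Bt_j/H$, so $N_jI_j\ge\ell/(1-6\eta)$. The first sum in (8) is therefore $o(\alpha)$.

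For every $j\le d$, we have $H\ge L_{j-1}t_j$ and $F_j\ge BI_j/C\ge\ell H/(Ct_j)$. Hence

$$F_j\ge\frac\ell C\,K_{j-1},\qquad\frac{F_j}{K_{j-1}^{1/3}}\ge\frac\ell C\Big(\frac H{t_d}\Big)^{2/3}.$$

Also $B\ge\ell K/I_1$. Thus (5) eventually holds throughout the class, and the other two sums in (8) are $o(\alpha)$. We conclude that $\limsup B^*(\alpha)/(H\ell)\le1/(1-6\eta)$. Let $\eta\to0$. □

**Proof of Theorem 4.** *Achievability.* Run ALE with $\epsilon_j=(K/B)^{1/4}$. Fix $\rho$ and $\gamma$. For all large $c$, condition (5) holds throughout the class with $F_j\ge K$. The last two sums in (8) then vanish as $K\to\infty$, so

$$\mathcal E_{\rm ALE}(\rho,\gamma)\ge(1-5\eta)\min_jw_jI_j,\qquad w_j:=\sum_{l\le j}\frac{\lambda_l}{\rho_{l-1}}.$$

Note that $h\ge\rho_{j-1}t_j\ge\rho_{j-1}/I_j$. Three choices of shares give the three claimed values as $\eta\to0$.

- The shares $\lambda_j=\rho_{j-1}(t_j-t_{j-1})/h$ give $w_j=t_j/h$, so $w_jI_j\ge1/h$.
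- The shares $\lambda_1=1/\Pi$ and $\lambda_j=(1-\rho_{j-1}/\rho_{j-2})/\Pi$ for $j\ge2$ do not depend on $\gamma$. They give $w_j=1/(\Pi\rho_{j-1})$, so $w_jI_j\ge1/(\Pi h)$.
- Equal shares give $w_j\ge1/(d\rho_{j-1})$, so $w_jI_j\ge1/(dh)$.

*Converse.* Dividing (10) by $cK$, and letting $K\to\infty$ and then $c\to\infty$, gives $\mathcal E_\pi\le1/h$.

Now fix $\rho$ and suppose that $h\,\mathcal E_\pi>v>0$ for every $\gamma$. Fix $s>1$ and put $g_j=\sigma_js^{-2j}$. Partition the alternatives into the groups $A_j=\{k:L_j<k\le L_{j-1}\}$, where $L_d=0$. In the base instance $\nu$, give every member of $A_j$ the mean $-g_j\mathbf e_j$.

For $k\in A_j$, obtain $\nu^{(k)}$ by changing its mean to $sg_j\mathbf e_j$. Then $G_l=\{1,\dots,L_l\}$ for $l<j$, and $G_l=\{k\}$ for $l\ge j$. Hence $\nu^{(k)}\in\mathcal I(L,\gamma^{(j)})$, where

$$\gamma_l^{(j)}=\sigma_ls^{-2l}\ \ (l<j),\qquad\gamma_l^{(j)}=\sigma_ls^{1-2j}\ \ (l\ge j).$$

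For these gaps, $t_{j-1}\le2s^{4j-4}$ and $t_j=\dots=t_d=2s^{4j-2}$. Therefore

$$h_j:=h(\rho,\gamma^{(j)})\le2s^{4j-2}(\rho_{j-1}+s^{-2}).$$

The divergence per query is $Q_j=(s+1)^2s^{-4j}/2$.

For all large $c$, and then all large $K$, the error on each $\nu^{(k)}$ with $k\in A_j$ is at most $e^{-cv/h_j}$. Summing (9) over $A_j$ with $E=\{\widehat k\ne k\}$ gives

$$Q_j\sum_{k\in A_j}\mathbb E_\nu T_k\ge(|A_j|-1)\frac{cv}{h_j}-|A_j|\log2.$$

Divide by $Q_jcK$ and sum over $j$. Letting $K\to\infty$ and then $c\to\infty$ yields

$$1\ge v\sum_{j=1}^d\frac{\rho_{j-1}-\rho_j}{h_jQ_j}\ge v\,\frac{s^2}{(s+1)^2}\sum_{j=1}^d\frac{\rho_{j-1}-\rho_j}{\rho_{j-1}+s^{-2}}.$$

As $s\to\infty$, this becomes $v\le1/\Pi(\rho)$. The last claim follows because $\sup_\rho\Pi(\rho)=d$. □

**Proof of Theorem 5.** Let $\nu'$ be the tied instance, and choose $k\in G_1\setminus\{k^*\}$. Obtain $\nu$ by raising the mean midpoint of $k$ by $\sigma_1\sqrt{2AK/B}$. In $\nu$, this alternative is the unique midpoint maximizer and $BI_1=AK$, so $\Pr_\nu(\widehat k=k)\ge1/2$. The divergence per query is $AK/B$, and $T_k\le B$. Thus (9) gives

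$$AK\ge\frac12\log\frac1{\Pr_{\nu'}(\widehat k=k)}-\log2.$$

Returning $k$ is an error under $\nu'$, which proves the claim. □

**Nonnegative radii.** The last proof leaves the radii unchanged. In the other two constructions with $d=2$, multiply all means by $1+\zeta$ for some $\zeta>0$. Then replace each Gaussian second coordinate $Z$ by $-|R-Z|$, so that the radius $|R-Z|$ is nonnegative.

A 1-Lipschitz function of a Gaussian with variance $\sigma_2^2$ is $\sigma_2$-sub-Gaussian (Boucheron et al., 2013, Theorem 5.5). Moreover, $\mathbb E|R-Z|-(R-\mathbb EZ)\to0$ as $R\to\infty$. For fixed gaps and fixed $s$, the means $\mathbb EZ$ range over a finite set that does not depend on $K$. A single large $R$ therefore preserves all required radius gaps. By data processing, each divergence is at most $(1+\zeta)^2$ times its original value. Letting $\zeta\to0$ recovers both lower bounds.
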